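\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{asu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof of Asymptotic Normality for the Debiased\\ Robinson Smooth Minimum Distance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consistency and asymptotic normality of the D-RSMD estimator of \citet{Sun}. The estimator is a just-identified instrumental variable estimator, and the sampling error in its instrument is an inner product in a Hilbert space. The Cauchy--Schwarz inequality then replaces the theory of U-statistics. The argument also shows that the original statement needs a correction: a first-step rate of $o_p(n^{-1/4})$ gives consistency, but by itself does not give normality. We prove normality for both first steps named in the original assumptions, the Lasso and the Nadaraya--Watson estimator, under their usual design conditions, at the original sparsity and bandwidth rates, and without sample splitting. We also prove it for arbitrary cross-fitted first steps.
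\end{abstract}

\section{Introduction}

Since \citet{Bierens}, a common way to use a conditional moment restriction has been to turn it into a continuum of unconditional ones. The Smooth Minimum Distance (SMD) estimator of \citet{LP} can be obtained in this way. \citet{AS} bring it to the partially linear model through the transformation of \citet{Robinson}. \citet{Sun} makes their first-order condition Neyman orthogonal, so that heterogeneous treatment effects can be estimated with many controls. The main result of that paper, Theorem 3.1, is that the resulting D-RSMD estimator is consistent and $\sqrt n$-asymptotically normal.

The original proof has three parts. It verifies orthogonality by functional differentiation, analyzes an infeasible estimator with Hoeffding's theorem for U-statistics, and compares the feasible and infeasible double sums term by term. We replace all three with one identity, Equation (\ref{eq:key}), and the Cauchy--Schwarz inequality. The only limit theorems we use are the law of large numbers and the central limit theorem for independent summands. The argument takes about a page, and it allows the first-step estimates to depend on the data in any way.

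The outcome is an expansion with one explicit remainder, which measures overfitting in the first step. The original theorem admits any first step that converges at the rate $o_p(n^{-1/4})$. In that generality the remainder can diverge and the normality claim is false, as we show by an example. Some restriction on the first step is therefore unavoidable. We show that the remainder vanishes for the two methods that the original assumptions name, and for any method that is cross-fitted. The estimator's formula, the rates and the limiting variance are those of \citet{Sun}.

The work closest to ours in method is \citet{Tsyawo}. In a linear model with no nuisance functions, he writes estimators of this kind, including that of \citet{Esc}, as instrumental variable (IV) estimators. For his own estimator he shows that the error in the constructed instrument is negligible. We take the IV form from him. Treating a continuum of moments as one element of a Hilbert space is also an established idea; see \citet{CF}, \citet{MJK} and \citet{LLS}. For machine-learned first steps, \citet{ET} develop a general theory of debiased U-statistics that includes kernel distance criteria, and \citet{YK} extend it to generated conditioning variables. Their estimators are cross-fitted, over blocks of pairs in \citet{ET}, whereas D-RSMD fits its first step on the full sample. We know of no proof for D-RSMD besides the original one.

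Our treatment of the remainder uses familiar tools. It is a stochastic equicontinuity term in the sense of \citet{Andrews}. \citet{DML} explain how overfitting inflates such terms and how cross-fitting controls them. For the Lasso we combine the basic inequality, as in \citet{BRT}, with the H\"older bound used for the debiased Lasso \citep{vdG}. For kernel regression we count occupied cells, a device from the theory of universal consistency \citep{GKKW}.

Section \ref{sec:frame} sets out the model and writes the estimator in IV form. Section \ref{sec:large} states the results. The proofs are in the Appendix.

\section{Framework and Motivation}\label{sec:frame}

We observe an outcome $y_i$, a treatment $W_i$, controls $X_i\in\mathbb R^{q_X}$ and instruments $Z_i\in\mathbb R^{q_z}$, for $i=1,\dots,n$. With $X_{i1}$ a subvector of $X_i$ of fixed dimension, the model is
\[
y_i=P_i'\theta_0+f(X_i)+\epsilon_i,\qquad P_i=(W_i,\,W_iX_{i1}')'.
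\]
We often omit the index $i$ and the argument $X_i$. We write $E_n[v]=n^{-1}\sum_i v_i$ and $\|v\|_n=(E_n|v|^2)^{1/2}$, where $|\cdot|$ is the Euclidean norm. The letters $c$ and $C$ denote positive constants.

Let $g_y=E(y|X)$, $g_P=E(P|X)$ and $\tilde P=P-g_P$. Given a measure $\mu$ on $\mathbb R^{q_z}$, a pair of observations receives the weight
\[
\kappa_{j,l}=\int e^{\mathrm it'(Z_j-Z_l)}\,d\mu(t).
\]
For $j\ne l$, define
\[
a_l=E(\kappa_{j,l}\tilde P_j|Z_l),\quad b_l=E(\kappa_{j,l}|Z_l),\quad g_a=E(a|X),\quad g_b=E(b|X),\quad r=g_a/g_b .
\]
The functions $g_a$ and $g_b$ are called $g_{0,\tilde P_m}$ and $g_{0,\kappa_{m,l}}$ in \citet{Sun}.

\begin{asu}[Regularity]\label{as:reg}
(a) The observations are i.i.d.\ and $E(\epsilon|X,Z)=0$.
(b) $\mu$ is a symmetric probability measure.
(c) The functions above are well defined, and $\epsilon$, $\tilde P$, $r$ and $r\epsilon$ are square integrable.
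\end{asu}

Parts (a) and (b) come from Assumption 1 of \citet{Sun}. The total mass of $\mu$ cancels from the estimator, so we set it to one. Part (c) supplies the moment conditions that are left implicit there. We do not need the other parts of that assumption. In particular, $Z$ need not have a density.

Under Assumption \ref{as:reg}, $y-g_y=\tilde P'\theta_0+\epsilon$. The weights are real with $|\kappa_{j,l}|\le\kappa_{l,l}=1$, so $a$ and $b$ are bounded. The central object is the instrument
\[
H=a-rb .
\]
It is a function of $(X,Z)$, so $E[H\epsilon]=0$. By the definition of $r$, it also satisfies $E(H|X)=0$. Set
\[
A=E[H\tilde P']=E\big[\kappa_{j,l}\{\tilde P_j-r(X_l)\}\tilde P_l'\big],\qquad \Sigma=E[HH'\epsilon^2].
\]
These are the matrices of \citet{Sun}, whose projection $h_1$ equals $H\epsilon$.

\begin{asu}[Identification]\label{as:id}
$A$ is nonsingular.
\end{asu}

This is the original identification assumption, and the formula $A=E[H\tilde P']$ shows a limit on its scope. If $Z$ takes $J$ values, the $J$ vectors $E[\tilde P\,1\{Z=z\}]$ sum to zero. Their span contains all values of $a$, $r$ and $H$, so $A$ has rank at most $J-1$. Hence the assumption cannot hold with a single binary instrument when the model has an interaction term.

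The law of the data may change with $n$, so that $q_X$ can grow. In that case we keep $\theta_0$ fixed, require the squares in Assumption \ref{as:reg}(c) to be uniformly integrable, and let $A$ and $\Sigma$ denote limits, assumed to exist. The proofs are the same, with Lindeberg's form of the central limit theorem.

Given first-step estimates $\hat g_y,\hat g_P,\hat g_a,\hat g_b$, put $\hat y=y-\hat g_y$, $\hat P=P-\hat g_P$ and $\hat r=\hat g_a/\hat g_b$. The D-RSMD estimator is
\[
\hat\theta=\Big[\sum_{j\ne l}\kappa_{j,l}\{\hat P_j-\hat r(X_l)\}\hat P_l'\Big]^{-1}\sum_{j\ne l}\kappa_{j,l}\{\hat P_j-\hat r(X_l)\}\hat y_l .
\]
Summing over $j$ first turns it into an IV estimator:
\begin{equation}\label{eq:iv}
\hat\theta=E_n[\hat H\hat P']^{-1}E_n[\hat H\hat y],\qquad
\hat H=\hat a-\hat r\hat b,\qquad
\hat a_l=\frac1n\sum_{j:j\ne l}\kappa_{j,l}\hat P_j,\qquad
\hat b_l=\frac1n\sum_{j:j\ne l}\kappa_{j,l}.
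\end{equation}

\section{Large Sample Theory}\label{sec:large}

We begin with what follows from the convergence rate alone.

\begin{asu}[Rate]\label{as:rate}
$\|\hat g-g\|_n=o_p(n^{-1/4})$ for each $g\in\{g_y,g_P,g_a,g_b,r\}$.
\end{asu}

This is the rate in Assumption 3 of \citet{Sun}, whose proof also applies it to the ratio $r$. That assumption names no norm. We use the sample mean square norm, which asks less than uniform convergence.

\begin{prop}[Consistency and expansion]\label{pr:exp}
Under Assumptions \ref{as:reg}--\ref{as:rate}, $\hat\theta\xrightarrow{p}\theta_0$ and
\[
\sqrt n(\hat\theta-\theta_0)=\{A+o_p(1)\}^{-1}\big\{\sqrt n\,E_n[H\epsilon]+R_n+o_p(1)\big\},
\]
where
\[
R_n=\sqrt n\,E_n[He]-\sqrt n\,E_n[b\epsilon(\hat r-r)],\qquad e=(\hat g_P-g_P)'\theta_0-(\hat g_y-g_y).
\]
Consequently $\sqrt n(\hat\theta-\theta_0)=A^{-1}\sqrt n\,E_n[H\epsilon]+o_p(1)$ if and only if $R_n=o_p(1)$.
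\end{prop}

The infeasible estimator uses the true nuisance functions and has $R_n=0$, so it needs no separate treatment. For a feasible estimator, $R_n$ need not vanish.

\begin{prop}[The rate alone does not give normality]\label{pr:counter}
There is a model with bounded variables that satisfies Assumptions \ref{as:reg}--\ref{as:id} above and Assumptions 1--2 of \citet{Sun}, and a first step with uniform error $O(n^{-1/3})$, for which $\sqrt n\,|\hat\theta-\theta_0|\xrightarrow{p}\infty$.
\end{prop}

The original proof misses this because it treats $(n-1)^{-1}\sum_{j:j\ne l}\kappa_{j,l}\{\tilde P_j-r(X_l)\}$ as $O_p(n^{-1/2})$. For a given $l$, that average converges to $H_l$.

We must therefore say how the first step is computed. For the Lasso and the Nadaraya--Watson estimator, $\hat g_y,\hat g_P,\hat g_a,\hat g_b$ are the full-sample regressions of $y,P,\hat a,\hat b$ on $X$, taken coordinate by coordinate. In any one of these regressions, $V$ denotes the response, $g$ the target, and $\eta$ the matching coordinate of $y-g_y$, $P-g_P$, $a-g_a$ or $b-g_b$.

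\begin{asu}[First step]\label{as:first}
$E(\epsilon^2|X,Z)\le C$ and $g_b\ge c$. The first step is one of the following.
\begin{enumerate}
\item[(a)] Any cross-fitted method. The indices are split in advance into a fixed number of folds, and the functions $\hat g$ used on a fold are computed without its observations. Fitting on an independent sample is included.

\item[(b)] The Lasso. Here $\hat g=\psi'\hat\beta$, where $\hat\beta$ minimizes $\|V-\psi'\gamma\|_n^2+2\lambda|\gamma|_1$ over $\gamma$. The regressors $\psi(X)\in\mathbb R^p$, $p\ge2$, satisfy $E\max_kE_n[\psi_k^2(1+\epsilon^2)]\le C$. The target is $g=\psi'\beta+\rho$, where $\beta$ is supported on a set $S$ of size at most $s$ and $E\rho^2=o(n^{-1/2})$. The penalty may depend on $(V_i,X_i)_{i\le n}$ and satisfies $s\lambda^2=o_p(n^{-1/2})$. With probability tending to one,
\begin{gather*}
\lambda\ge\max\big\{2|E_n[\psi\eta]|_\infty,\ c\sqrt{(\log p)/n}\big\},\\
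|\delta_S|_1\le C\sqrt s\,\|\psi'\delta\|_n\quad\text{for all $\delta$ with }|\delta_{S^c}|_1\le4|\delta_S|_1 .
\end{gather*}

\item[(c)] The Nadaraya--Watson estimator. The dimension $q_X$ is fixed, and $X$ and $P$ are bounded. The kernel satisfies $c\,1\{|u|_\infty\le c\}\le K(u)\le C$. The bandwidths $h_k\le1$ are nonrandom, with $\sqrt n\,h_1\cdots h_{q_X}\to\infty$.
\end{enumerate}
\end{asu}

At the usual penalty level $\lambda\asymp\sqrt{(\log p)/n}$, the condition on $s\lambda^2$ reads $s=o(\sqrt n/\log p)$. This is the original sparsity rate. Likewise, the rate in (c) is the variance half of the original bandwidth condition. The bias half is needed only to secure Assumption \ref{as:rate}.

The other conditions are standard for these methods but are not written out in \citet{Sun}. In particular, the display in (b) gives penalty and compatibility conditions of the kind that underlie the Lasso error bound quoted there. A cross-validated penalty is covered when it obeys the stated bounds; we do not claim that it always does.

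\begin{theorem}[Consistency and asymptotic normality of the D-RSMD estimator]\label{th:main}
Under Assumptions \ref{as:reg}--\ref{as:rate}, $\hat\theta$ is consistent. If Assumption \ref{as:first} also holds, then
\[
\sqrt n(\hat\theta-\theta_0)\xrightarrow{d}N\big(0,\ A^{-1}\Sigma(A^{-1})'\big).
\]
\end{theorem}

In case (a), folds of individuals are enough, although the estimator sums over all pairs. In that case the two bounds that open Assumption \ref{as:first} can also be dropped if $\hat g_y$, $\hat g_P$ and $\hat r$ are uniformly consistent.

\begin{thebibliography}{99}\small
\bibitem[Andrews(1994)]{Andrews} Andrews, D. W. K. (1994). Asymptotics for semiparametric econometric models via stochastic equicontinuity. \emph{Econometrica} 62, 43--72.
\bibitem[Antoine and Sun(2022)]{AS} Antoine, B. and X. Sun (2022). Partially linear models with endogeneity: a conditional moment-based approach. \emph{Econometrics Journal} 25, 256--275.
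\bibitem[Bickel et~al.(2009)]{BRT} Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Annals of Statistics} 37, 1705--1732.
\bibitem[Bierens(1982)]{Bierens} Bierens, H. J. (1982). Consistent model specification tests. \emph{Journal of Econometrics} 20, 105--134.
\bibitem[B\"uhlmann and van de Geer(2011)]{BvdG} B\"uhlmann, P. and S. van de Geer (2011). \emph{Statistics for High-Dimensional Data}. Springer.
\bibitem[Carrasco and Florens(2000)]{CF} Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\bibitem[Chernozhukov et~al.(2018)]{DML} Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.
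\bibitem[Escanciano(2018)]{Esc} Escanciano, J. C. (2018). A simple and robust estimator for linear regression models with strictly exogenous instruments. \emph{Econometrics Journal} 21, 36--54.
\bibitem[Escanciano and Terschuur(2026)]{ET} Escanciano, J. C. and J. R. Terschuur (2026). Debiased machine learning U-statistics. arXiv:2206.05235, version of December 2026.
\bibitem[Gy\"orfi et~al.(2002)]{GKKW} Gy\"orfi, L., M. Kohler, A. Krzy\.zak, and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.
\bibitem[Lavergne and Patilea(2013)]{LP} Lavergne, P. and V. Patilea (2013). Smooth minimum distance estimation and testing with conditional estimating equations: uniform in bandwidth theory. \emph{Journal of Econometrics} 177, 47--59.
\bibitem[Li et~al.(2026)]{LLS} Li, Y., H. Lu, and X. Song (2026). Kernel minimum distance estimation and testing with conditional moment restrictions: a unified framework. arXiv:2607.16605.
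\bibitem[Muandet et~al.(2020)]{MJK} Muandet, K., W. Jitkrittum, and J. K\"ubler (2020). Kernel conditional moment test via maximum moment restriction. \emph{Proceedings of the 36th Conference on Uncertainty in Artificial Intelligence}.
\bibitem[Robinson(1988)]{Robinson} Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.
\bibitem[Sun(2022)]{Sun} Sun, X. (2022). Estimation of heterogeneous treatment effects using a conditional moment based approach. arXiv:2210.15829. Numbering follows the version of October 2024.
\bibitem[Tsyawo(2023)]{Tsyawo} Tsyawo, E. S. (2023). Feasible IV regression without excluded instruments. \emph{Econometrics Journal} 26, 235--256.
\bibitem[van de Geer et~al.(2014)]{vdG} van de Geer, S., P. B\"uhlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Annals of Statistics} 42, 1166--1202.
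\bibitem[Yang and Kimoto(2026)]{YK} Yang, T. and R. Kimoto (2026). Identification preserving estimation with nonparametric/machine learning generated conditioning variables. arXiv:2611.38545.
\end{thebibliography}

\appendix
\section{Appendix: Proofs of the Theoretical Results}

\subsection{Proof of Proposition \ref{pr:exp}}

\begin{lemma}\label{le:key}
Let Assumptions \ref{as:reg} and \ref{as:rate} hold, and let $\Delta$ be $\hat b-b$ or a coordinate of $\hat a-a$. Let $v_i$ be a real, square integrable function of observation $i$ with $E(v|Z)=0$. Then
\[
\|\Delta\|_n=o_p(n^{-1/4}),\qquad \max_l|\hat b_l-b_l|=O_p(n^{-1/2}),\qquad E_n[\Delta v]=o_p(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
The functions $\phi_j(t)=e^{\mathrm it'Z_j}$ are unit vectors in $L^2(\mu)$, and $\kappa_{j,l}=\langle\phi_j,\phi_l\rangle$. If $u_i$ is a square integrable function of observation $i$, integrating the variance of a sample mean over $t$ gives
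\begin{equation}\label{eq:var}
E\big\|E_n[u\phi]-E[u\phi]\big\|_\mu^2\le E[u^2]/n .
\end{equation}
Let $(\hat u,u)$ be $(1,1)$ or the relevant coordinate of $(\hat P,\tilde P)$. Adding and subtracting the term $j=l$ in (\ref{eq:iv}) yields
\begin{equation}\label{eq:key}
\Delta_l=\langle d,\phi_l\rangle-\hat u_l/n,\qquad d=E_n[\hat u\phi]-E[u\phi].
\end{equation}
By (\ref{eq:var}), $\|d\|_\mu\le\|\hat u-u\|_n+O_p(n^{-1/2})$. Since $|\Delta_l|\le\|d\|_\mu+|\hat u_l|/n$ and $\|\hat u\|_n=O_p(1)$, the first two claims follow. For the third, $E[v\phi]=0$, so (\ref{eq:key}) and (\ref{eq:var}) give
\[
|E_n[\Delta v]|\le\|d\|_\mu\,\|E_n[v\phi]\|_\mu+\|\hat u\|_n\|v\|_n/n=o_p(1)\,O_p(n^{-1/2})+O_p(n^{-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:exp}]
Write
\begin{equation}\label{eq:H}
\hat H-H=(\hat a-a)-r(\hat b-b)-(\hat r-r)(\hat b-b)-(\hat r-r)b .
\end{equation}
By Lemma \ref{le:key} and Assumption \ref{as:rate}, $\|\hat H-H\|_n=o_p(n^{-1/4})$. The Cauchy--Schwarz inequality and the law of large numbers then give $E_n[\hat H\hat P']=E_n[H\tilde P']+o_p(1)=A+o_p(1)$.

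Since $\hat y-\hat P'\theta_0=\epsilon+e$, Equation (\ref{eq:iv}) gives, with probability tending to one,
\[
E_n[\hat H\hat P'](\hat\theta-\theta_0)=E_n[H\epsilon]+E_n[He]+E_n[(\hat H-H)\epsilon]+E_n[(\hat H-H)e].
\]
The last term is at most $\|\hat H-H\|_n\|e\|_n=o_p(n^{-1/2})$ in norm. Now insert (\ref{eq:H}) into $E_n[(\hat H-H)\epsilon]$. The first two pieces contribute $o_p(n^{-1/2})$, by the lemma with $v=\epsilon$ and with $v$ a coordinate of $r\epsilon$. So does the third, because $\|(\hat r-r)(\hat b-b)\|_n=o_p(n^{-3/4})$. The fourth combines with $E_n[He]$ to give $R_n/\sqrt n$. This proves the expansion.

Finally, $\sqrt n\,E_n[H\epsilon]=O_p(1)$, which gives the stated equivalence. By Cauchy--Schwarz, $R_n=o_p(n^{1/4})$, which gives consistency.
\end{proof}

\subsection{Proof of Proposition \ref{pr:counter}}

\begin{proof}
Let $X,Z,\epsilon$ be independent and uniform on $[-1,1]$, and let $\mu$ be Gaussian. Put
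\[
W=1\{2\epsilon\le Z+XZ^3\},\qquad y=W+WX+\epsilon ,
\]
so that $\theta_0=(1,1)'$. Then $\tilde P=(W-\frac12)(1,X)'$ and $E[\tilde P\tilde P']=\mathrm{diag}(\frac14,\frac1{12})$. The conditional mean $E(\tilde P|Z)=(Z/4,\,Z^3/12)'$ is bounded, odd and almost surely nonzero. Hence $a$ is odd in $Z$, and $g_a=r=0$. For $\gamma\ne0$, uniqueness of Fourier transforms gives $\gamma'A\gamma=\int|E[\gamma'\tilde Pe^{\mathrm itZ}]|^2d\mu(t)>0$. All the assumptions on the model therefore hold.

Let $y^*(x)$ be the outcome of the observation whose control is nearest to $x$. Take
\[
\hat g_y=(1-n^{-1/3})g_y+n^{-1/3}y^*,
\]
and use the true values of the other nuisance functions. The uniform error is $O(n^{-1/3})$. Almost surely $y^*(X_i)=y_i$, so $\hat y=(1-n^{-1/3})(y-g_y)$. Thus $\hat\theta=(1-n^{-1/3})\tilde\theta$, where $\tilde\theta$ is the infeasible estimator. By Proposition \ref{pr:exp}, $\tilde\theta=\theta_0+O_p(n^{-1/2})$, and so $\sqrt n(\hat\theta-\theta_0)=-n^{1/6}\theta_0+O_p(1)$.
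\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
The central limit theorem gives $\sqrt n\,E_n[H\epsilon]\xrightarrow{d}N(0,\Sigma)$. By Proposition \ref{pr:exp}, it remains to show that $R_n=o_p(1)$.

Call $\xi$ a \emph{multiplier} if $\xi_i$ is a real function of observation $i$ with $E(\xi|X)=0$ and $|\xi|\le C(1+|\epsilon|)$. Since $g_b\ge c$, both $r$ and $H$ are bounded. So $b\epsilon$ and the coordinates of $H$ are multipliers, and it suffices to prove
\begin{equation}\label{eq:goal}
\sqrt n\,E_n[\xi(\hat g-g)]=o_p(1)\quad\text{for every multiplier }\xi
\end{equation}
when $g$ is a coordinate of $g_y$, $g_P$ or $r$. If $w_1,\dots,w_n$ are functions of $X_1,\dots,X_n$, Chebyshev's inequality conditional on the controls gives
\begin{equation}\label{eq:cheb}
\sqrt n\,E_n[\xi w]=O_p\big(E_n[E(\xi^2|X)w^2]^{1/2}\big)=O_p(\|w\|_n).
\end{equation}

\medskip\noindent\textbf{Cross-fitting.}
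Let $w=\hat g-g$ on one fold and $w=0$ elsewhere. Conditioning also on the data used to fit $\hat g$ gives (\ref{eq:cheb}), and summing over the folds gives (\ref{eq:goal}). If $\max_i|w_i|=o_p(1)$, the middle expression in (\ref{eq:cheb}) is $o_p(1)$ for any square integrable $\xi$. This proves the remark after the theorem.

\medskip\noindent\textbf{The ratio.}
In cases (b) and (c), (\ref{eq:goal}) is needed for $r$ only with $\xi=b\epsilon$, and this follows from (\ref{eq:goal}) for $g_a$ and $g_b$. Indeed,
\[
b\epsilon(\hat r-r)=\frac{b\epsilon}{g_b}\big\{(\hat g_a-g_a)-r(\hat g_b-g_b)-(\hat r-r)(\hat g_b-g_b)\big\},
\]
where $b\epsilon/g_b$ and the coordinates of $rb\epsilon/g_b$ are multipliers. The sample mean of the last term is at most $C\|\hat r-r\|_n\|\epsilon(\hat g_b-g_b)\|_n$ in norm. Now $\hat g_b$ is computed from $(X_i,Z_i)_{i\le n}$ alone. Conditioning on these variables gives $\|\epsilon(\hat g_b-g_b)\|_n=O_p(\|\hat g_b-g_b\|_n)$, so the bound is $o_p(n^{-1/2})$.

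We are left with (\ref{eq:goal}) for a single regression. Its response is $V=g+\eta+\Delta$, where $E(\eta|X)=0$ and $\Delta$ is either zero or as in Lemma \ref{le:key}. In both cases $\|\Delta\|_n=o_p(n^{-1/4})$.

\medskip\noindent\textbf{The Lasso.}
Let $\delta=\hat\beta-\beta$, so that $\hat g-g=\psi'\delta-\rho$. Then $\|\psi'\delta\|_n=o_p(n^{-1/4})$, and $\omega:=2\|\Delta+\rho\|_n\|\psi'\delta\|_n=o_p(n^{-1/2})$. On the event in Assumption \ref{as:first}(b), comparing the objective at $\hat\beta$ and at $\beta$ gives
\[
0\le2E_n[(\eta+\Delta+\rho)\psi'\delta]+2\lambda(|\beta|_1-|\hat\beta|_1)\le\lambda|\delta|_1+\omega+2\lambda(|\delta_S|_1-|\delta_{S^c}|_1).
\]
Hence $\lambda|\delta_{S^c}|_1\le3\lambda|\delta_S|_1+\omega$. If $\lambda|\delta_S|_1\le\omega$, then $\lambda|\delta|_1\le5\omega$. Otherwise $|\delta_{S^c}|_1\le4|\delta_S|_1$, and so $\lambda|\delta|_1\le5C\lambda\sqrt s\,\|\psi'\delta\|_n$. Either way, $\lambda|\delta|_1=o_p(n^{-1/2})$.

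For independent centered vectors $U_i\in\mathbb R^p$, Nemirovski's inequality \citep[Lemma 14.24]{BvdG} states that
\[
E\Big|\sum_iU_i\Big|_\infty\le\sqrt{8\log(2p)}\;E\Big(\max_k\sum_iU_{ik}^2\Big)^{1/2}.
\]
With $U_i=\psi(X_i)\xi_i$, it gives $|E_n[\psi\xi]|_\infty=O_p(\sqrt{(\log p)/n})=O_p(\lambda)$. Therefore
\[
|E_n[\xi\psi'\delta]|\le|E_n[\psi\xi]|_\infty|\delta|_1=o_p(n^{-1/2}).
\]
Together with (\ref{eq:cheb}) for $w=\rho$, this proves (\ref{eq:goal}).

\medskip\noindent\textbf{The Nadaraya--Watson estimator.}
Regard the variables as vectors in $\mathbb R^n$. Then $\hat g=MV$, where $M_{li}$ is proportional to $K((X_i-X_l)/h)$, the division is coordinatewise, and each row of $M$ sums to one. Partition the support of $X$ into $O(1/(h_1\cdots h_{q_X}))$ cells with sides $ch_k$. If the cell of $X_l$ contains $N_l$ observations, then $\max_iM_{li}\le C/(cN_l)$. Since $\sum_l1/N_l$ is the number of occupied cells,
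\[
\max\Big\{\sum_lM_{ll},\ \sum_{l,i}M_{li}^2\Big\}\le\sum_l\max_iM_{li}\le m
\]
for a nonrandom $m=O(1/(h_1\cdots h_{q_X}))=o(\sqrt n)$.

Given the controls, the pairs $(\xi_i,\eta_i)$ are independent and centered, with bounded variances. So $|M\eta|$ and $|M'\xi|$ are $O_p(\sqrt m)$. Now split
\[
nE_n[\xi(\hat g-g)]=\xi'M\eta+\xi'M\Delta+\xi'(Mg-g).
\]
The diagonal part of $\xi'M\eta$ has absolute mean $O(m)$, and its off-diagonal part has second moment $O(m)$. Next, $|\xi'M\Delta|\le|M'\xi||\Delta|=O_p(\sqrt m)\,o_p(n^{1/4})$. Finally,
\[
\|Mg-g\|_n\le\|\hat g-g\|_n+\|M\eta\|_n+\sqrt m\,\|\Delta\|_n=o_p(1),
\]
and (\ref{eq:cheb}) applies to $w=Mg-g$. All three terms are $o_p(\sqrt n)$, which proves (\ref{eq:goal}).
\end{proof}

\end{document}
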